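# Sharp Bounds on the Length of Homotopy Paths for Variational Inequalities in Unbounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the variational inequality

$$(x-x^*)^TF(x^*)\ge 0,\quad \forall x\in X,$$

on a possibly unbounded convex set $X=\{x\in R^n: g(x)\le0\}$, Xu, Yu and Feng showed that a homotopy path leads to a solution under each of five classical conditions on $F$. We determine how long the $x$-component of this path can be. Let $d$ bound the initial distance to the solution, let $\nu$ bound the initial complementarity gap, and put $R=d+\sqrt\nu$. Let $\kappa=L/\alpha$, where $\alpha$ is the modulus in the condition on $F$, and $L$ bounds both the Lipschitz constant of $F$ and $|F(x^*)|/R$. For large $\kappa$, the worst-case length has exact order $d\sqrt{\log\kappa}+\sqrt\nu\log\kappa$ for strongly monotone mappings. It has order $R\log\kappa$, in the max norm, for uniformly diagonally dominant mappings on rectangles. For uniform P-functions on rectangles of fixed dimension $n\ge2$, the order is $R\kappa^{(2n-2)/(2n-1)}$, attained on the orthant, and it drops to $R\kappa^{(n-1)/(2n-1)}$ when the sides are at most $R$. For coercive or pseudo-monotone mappings no bound of this kind exists, even in the plane.

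**Key words:** Homotopy method, Path length, Uniform P-function, Variational inequality

## 1. Introduction

Let $X=\{x\in R^n:g(x)\le0\}$, where $g_1,\dots,g_m$ are convex, and suppose that $X^0=\{x:g(x)<0\}$ is nonempty. The problem $\mathrm{VI}(X,F)$ asks for $x^*\in X$ with

$$(x-x^*)^TF(x^*)\ge0,\quad\forall x\in X.\tag{1}$$

Xu, Yu and Feng [1], extending work of Lin and Li [2] on bounded sets, solve it by following the solutions of

$$(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^0)=0,\qquad y_kg_k(x)=\mu y_k^0g_k(x^0)\quad(1\le k\le m)\tag{2}$$

from $\mu=1$ to $\mu=0$. Under smoothness and constraint qualifications, the path from almost every $(x^0,y^0)\in X^0\times R^m_{++}$ is bounded and ends in the solution set. Their corollaries cover strongly monotone mappings, coercive mappings, weakly proper pseudo-monotone mappings and, on rectangles, uniformly diagonally dominant mappings and uniform P-functions. Weaker hypotheses were given in [3].

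These results are qualitative, and the conclusion is the same for all five classes. We ask how far boundedness can be strengthened to an estimate of the length $\ell$ of the $x$-component of the path. The classes then behave very differently. In the table, $d,\nu,R,\kappa$ are as in the abstract, $\kappa$ is large, $\gamma=(n-1)/(2n-1)$, and $W\in[R,\infty]$ bounds the sides of the rectangle.

| Condition on $F$ | Set $X$ | Exact order of the worst-case $\ell$ |
|---|---|---|
| strongly monotone | convex | $d\sqrt{\log\kappa}+\sqrt\nu\log\kappa$ |
| uniformly diagonally dominant (max norm) | rectangle | $R\log\kappa$ |
| uniform P-function, fixed $n\ge2$ | rectangle | $\kappa^\gamma\min\{W,R\kappa^\gamma\}$ |
| coercive, pseudo-monotone and weakly proper | half-plane | no bound |

Thus, for uniform P-functions, passing from a box of size $R$ to an unbounded set squares the worst ratio $\ell/R$. In the plane it rises from $\kappa^{1/3}$ to $\kappa^{2/3}$. The lower bounds in the first three rows hold on open sets of initial points that do not depend on $\kappa$, so a generic choice of initial point does not avoid them.

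When $X=R^n$, the path is the Tikhonov regularization path. Torralba [4] and Bolte and Pauwels [5] showed that this path can have infinite length for a convex function that is not strongly convex. Gilbert, Gonzaga and Karas [6] constructed zigzagging central paths, and Vigeral [7] constructed oscillating discounted values for an operator that is nonexpansive in the max norm. Our logarithmic examples borrow from these works the idea of oscillating at every scale. Gupta, Balakrishnan and Ramdas [8] bounded the length of gradient trajectories in terms of the condition number and found the order $\sqrt{\log\kappa}$ for quadratics in high dimension. Attias et al. [9] analyse a different homotopy for randomly perturbed mappings. We know of no earlier sharp length bounds for (2) in the classes above.

Section 2 eliminates the multipliers and collects lemmas on barriers and P-functions. Section 3 proves the upper bounds and then constructs the examples.

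## 2. Preliminary Lemmas

Throughout, $g$ is $C^2$, $F$ is $C^1$ on $X$, and $x^*$ is a solution of (1). We call $X$ a *rectangle* if each $g_k$ depends on at most one coordinate, as in [1]. The whole space is described by $g\equiv-1$. The Euclidean norm is $\|\cdot\|$. For a fixed $\alpha>0$ we consider the following conditions, each required for all $x,z\in X$.

**(SM)** $(x-z)^T(F(x)-F(z))\ge\alpha\|x-z\|^2$.

**(DD)** $X$ is a rectangle, and $(x_i-z_i)(F_i(x)-F_i(z))\ge\alpha\|x-z\|_\infty^2$ whenever $|x_i-z_i|=\|x-z\|_\infty$.

**(P)** $X$ is a rectangle, and $\max_i\,(x_i-z_i)(F_i(x)-F_i(z))\ge\alpha\|x-z\|^2$.

For vectors, $|\cdot|$ denotes the max norm under (DD) and the Euclidean norm otherwise. Lengths are measured in this norm. The positive numbers $d,\nu,L$ are assumed to satisfy

$$|x^0-x^*|\le d,\qquad -g(x^0)^Ty^0\le\nu,\tag{3}$$

$$|F(x)-F(z)|\le L|x-z|\quad(x,z\in X),\qquad |F(x^*)|\le LR,\tag{4}$$

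where $R=d+\sqrt\nu$. Then $\kappa=L/\alpha\ge1$. The last inequality in (4) is automatic when $F(x^*)=0$, and hence for interior solutions.

Define the weights $b_k=-y_k^0g_k(x^0)>0$ and the barrier $B(x)=-\sum_kb_k\log(-g_k(x))$. For $0<\mu<1$ put $s=\mu/(1-\mu)$. Eliminating $y$ turns (2) into

$$F(x)+\mu\nabla B(x)+s(x-x^0)=0,\qquad x\in X^0,\quad 0<s<\infty.\tag{5}$$

To treat the three conditions together, we use index sets called *blocks*. Under (SM) the only block is $\{1,\dots,n\}$. Under (DD) the blocks are the singletons. Under (P) both kinds are allowed. Write $\langle u,v\rangle_I=\sum_{i\in I}u_iv_i$ and $\|v\|_I^2=\langle v,v\rangle_I$. Then $\|v\|_I\le|v|$ for every block, with equality for at least one. Moreover, $\nabla B$ is monotone on each block, since $B$ is convex, and separable on a rectangle.

The first lemma records standard barrier inequalities (compare [10]).

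**LEMMA 2.1.** *For every block $I$ and all $x\in X^0$, $z\in X$, $v\in R^n$,*

$$\langle\nabla B(x),z-x\rangle_I\le\nu,\qquad \langle\nabla B(x),v\rangle_I^2\le\nu\,\langle v,\nabla^2B(x)v\rangle_I .$$

*Proof.* We have $\nabla B=\sum b_k\nabla g_k/(-g_k)$, $\nabla^2B\succeq\sum b_k\nabla g_k\nabla g_k^T/g_k^2$ and $\sum b_k\le\nu$. For the full block, the first inequality follows from $\nabla g_k(x)^T(z-x)\le-g_k(x)$ and the second from Cauchy–Schwarz. For $I=\{i\}$, apply the same argument to the constraints involving $x_i$. □

The next lemma is the source of the exponent $\gamma$.

**LEMMA 2.2.** *Let $F$ be $L$-Lipschitz and satisfy* (P). *Let $x,z\in X$, $v=x-z$ and $\sigma,\beta>0$. If*

$$v_i(F_i(x)-F_i(z))+\sigma v_i^2\le\sigma\beta^2\quad\text{for all } i,$$

*then $\|v\|\le\beta E(\sigma)$, where*

$$E(\sigma)=\min\left\{\sqrt{\sigma/\alpha},\ n(1+L/\sigma)^{n-1}\right\}.$$

*Proof.* Condition (P) gives $\alpha\|v\|^2\le\sigma\beta^2$, which is the first bound.

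For the second, assume $v\ne0$ and order the coordinates so that $|v_1|\ge\dots\ge|v_n|$. Put $t_k=\|(v_{k+1},\dots,v_n)\|$. For $1\le k\le n$, the point $z^k=(x_1,\dots,x_k,z_{k+1},\dots,z_n)$ lies in $X$ and differs from $z$. By (P), some $i\le k$ satisfies $v_i(F_i(z^k)-F_i(z))>0$. Since $\|x-z^k\|=t_k$,

$$v_i(F_i(x)-F_i(z))\ge-Lt_k|v_i| .$$

The hypothesis now gives $v_i^2\le\beta^2+(L/\sigma)t_k|v_i|$, so $|v_k|\le|v_i|\le\beta+(L/\sigma)t_k$. Therefore $t_{k-1}\le\beta+(1+L/\sigma)t_k$. Starting from $t_n=0$, we obtain $t_0\le n\beta(1+L/\sigma)^{n-1}$. □

**LEMMA 2.3** (Hadamard, see [11]). *A $C^1$ mapping $R^n\to R^n$ whose Jacobians are invertible, with uniformly bounded inverses, is a diffeomorphism onto $R^n$.*

We use this to prove a quantitative form of the Gale–Nikaido theorem [12].

**LEMMA 2.4.** *Let $F:R^n\to R^n$ be $C^1$, and suppose that $\max_iv_i(F'(x)v)_i\ge\alpha\|v\|^2$ for all $x,v$. Then $F$ satisfies* (P) *on $R^n$ with the same $\alpha$.*

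*Proof.* Let $\Lambda=\mathrm{diag}(\lambda_i)$ with all $\lambda_i>0$. If $w=(F'(x)+\Lambda)v$, then

$$\alpha\|v\|^2\le\max_i\,(v_iw_i-\lambda_iv_i^2)\le\max_i\frac{w_i^2}{4\lambda_i}.$$

By Lemma 2.3, $x\mapsto F(x)+\Lambda x$ is a diffeomorphism. Integrating the derivative of its inverse along a segment gives

$$\alpha\|x-z\|^2\le\max_i\frac{\big(F_i(x)-F_i(z)+\lambda_i(x_i-z_i)\big)^2}{4\lambda_i}.$$

Take the infimum over each $\lambda_i$ separately and use $\inf_{\lambda>0}(a+\lambda b)^2/(4\lambda)=\max\{ab,0\}$. The left side is positive for $x\neq z$, so (P) follows. □

## 3. Main Results

The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ denote positive constants depending only on $n$. Their values may change from line to line.

**THEOREM 3.1.** *Suppose that* (3), (4) *and one of* (SM), (DD), (P) *hold. Then* (5) *has a unique solution $x(s)$ for each $s>0$. It is a $C^1$ curve that tends to $x^0$ as $s\to\infty$ and to $x^*$ as $s\to0$. With $T=\log(4\kappa)$, its length $\ell$ satisfies the following bounds.*

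(a) *Under* (SM), $\ \ell\le12R+d\sqrt{T/2}+\sqrt\nu\,T/2$.

(b) *Under* (DD), $\ \ell\le11R+4RT$.

(c) *Under* (P), *if $n\ge2$ and $W\in[R,\infty]$ bounds the sides of $X$, then*

$$\sup_s\|x(s)-x^*\|\le C_n\min\{W,R\kappa^\gamma\},\qquad \ell\le C_n\kappa^\gamma\min\{W,R\kappa^\gamma\},$$

*where $\gamma=(n-1)/(2n-1)$. Also $\ell\le C\sqrt\kappa\,\min\{W,R\sqrt\kappa\}$, uniformly in $n$.*

The proof rests on three lemmas. A dot denotes differentiation with respect to $\tau=\log s$. We repeatedly use the fact that $t^2\le at+b$, with $a,b\ge0$, implies $t\le a+\sqrt b$.

**LEMMA 3.1.** *Let $x$ solve* (5), *let $v=x-x^*$, and let $I$ be a block. Then*

$$\langle v,F(x)-F(x^*)\rangle_I+\frac s2\left(\|v\|_I^2+\|x-x^0\|_I^2\right)\le\frac s2(d^2+2\nu)\le sR^2.\tag{6}$$

*Along a $C^1$ branch of solutions,*

$$\langle\dot x,F'(x)\dot x\rangle_I+s\|\dot x\|_I^2\le s\nu/4-s\langle x-x^0,\dot x\rangle_I,\tag{7}$$

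$$\langle\dot x,F'(x)\dot x\rangle_I+s\|\dot x\|_I^2\le\mu^3\nu/4+\langle F(x),\dot x\rangle_I.\tag{8}$$

*Proof.* By (1), $\langle v,F(x^*)\rangle_I\ge0$. For a singleton block this uses that $X$ is a rectangle. By (5), Lemma 2.1 and $\mu\le s$,

$$\langle v,F(x)\rangle_I\le s\nu-s\langle v,x-x^0\rangle_I .$$

The identity $2\langle v,x-x^0\rangle_I=\|v\|_I^2+\|x-x^0\|_I^2-\|x^0-x^*\|_I^2$ now gives (6).

Since $\dot\mu=\mu(1-\mu)$, differentiating (5) yields

$$(F'+\mu\nabla^2B)\dot x+s\dot x=-\mu(1-\mu)\nabla B-s(x-x^0)=F+\mu^2\nabla B.$$

Take the product with $\dot x$ on $I$ and put $q=\langle\dot x,\nabla^2B\,\dot x\rangle_I$. Lemma 2.1 gives $|\langle\nabla B,\dot x\rangle_I|\le\sqrt{\nu q}$. The inequalities $\mu\sqrt{\nu q}-\mu q\le s\nu/4$ and $\mu^2\sqrt{\nu q}-\mu q\le\mu^3\nu/4$ then give (7) and (8). □

**LEMMA 3.2.** *The curve $x(s)$ exists, is unique and $C^1$, and has the limits stated in Theorem 3.1.*

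*Proof.* For $x\ne z$, some block satisfies $\langle x-z,F(x)-F(z)\rangle_I\ge\alpha|x-z|^2$. The other terms of (5) are monotone on that block, so there is at most one solution for each $s$. The infinitesimal version of this argument shows that the $x$-Jacobian of (5) is nonsingular. Also, by (6), every solution satisfies

$$\alpha|x-x^*|^2\le sR^2.\tag{9}$$

Let $S$ be the set of $s>0$ for which a solution exists. It is open by the implicit function theorem. Applying that theorem to $(1-\mu)(F+\mu\nabla B)+\mu(x-x^0)$ at $(x^0,1)$ shows that $S$ contains all large $s$ and that $x(s)\to x^0$ as $s\to\infty$.

Suppose that $s_j\in S$ tends to $s\in(0,\infty)$. By (9) and (5), both $x(s_j)$ and $\nabla B(x(s_j))$ are bounded. Convexity gives $B(x)\le B(x^0)+\nabla B(x)^T(x-x^0)$, so $B(x(s_j))$ is bounded above. Every cluster point of $x(s_j)$ therefore lies in $X^0$ and solves (5). Thus $S$ is also closed in $(0,\infty)$, and $S=(0,\infty)$. Finally, (9) gives $x(s)\to x^*$ as $s\to0$. □

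**LEMMA 3.3.** *For $s\ge4L$ we have $|x(s)-x^*|\le2R$, and this part of the path has length at most $3R$.*

*Proof.* Apply (6) on a block with $\|v\|_I=|v|$. It gives $(s/2-L)|v|^2\le sR^2$, so $|v|\le2R$. By (4), $|F(x)|\le3LR$. Next apply (8) on a block with $\|\dot x\|_I=|\dot x|$ to get

$$\tfrac34s|\dot x|^2\le\tfrac14\mu^3\nu+3LR|\dot x|.$$

Hence $|\dot x|\le 4LR/s+\sqrt{\nu/3}\,s(1+s)^{-3/2}$. Integration against $ds/s$ over $[4L,\infty)$ gives at most $R+2\sqrt{\nu/3}\le3R$. □

*Proof of Theorem 3.1.* It remains to estimate the part $s\le4L$.

Under (SM) or (DD), inequality (6) gives $|x-x^*|\le\sqrt2R$, and hence $|x-x^0|\le3R$. On a block with $\|\dot x\|_I=|\dot x|$, inequality (7) gives $(\alpha+s)|\dot x|^2\le s\nu/4+3Rs|\dot x|$. Therefore

$$|\dot x|\le4R\sqrt{s/(\alpha+s)} .$$

The part $s\le\alpha$ has length at most $8R$. The part $\alpha\le s\le4L$ corresponds to a $\tau$-interval $J$ of length $T$, so it has length at most $4RT$. This proves (b).

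Under (SM), inequality (6) also gives $\|x-x^0\|^2\le d^2+2\nu$, while (7) gives

$$\|\dot x\|^2\le\frac\nu4-\frac12\frac{d}{d\tau}\|x-x^0\|^2 .$$

Thus $\int_J\|\dot x\|^2d\tau\le\nu T/4+d^2/2+\nu$. By Cauchy–Schwarz, the length over $J$ is at most $d\sqrt{T/2}+\sqrt\nu(1+T/2)$. This proves (a).

Under (P), put $\sigma=s/2$ and $E=E(\sigma)$. By (6) and Lemma 2.2, $\|x-x^*\|\le\sqrt2RE$. By (7), for every $i$,

$$\dot x_i(F'(x)\dot x)_i+\sigma\dot x_i^2\le\sigma\left(\nu/2+\|x-x^0\|_\infty^2\right).$$

The linear mapping $F'(x)$ inherits (P) and the Lipschitz constant $L$. A second application of Lemma 2.2 therefore gives

$$\|\dot x\|\le E\left(\sqrt\nu+\|x-x^0\|_\infty\right)\le E\left(R+\min\{W,\sqrt2RE\}\right).\tag{10}$$

For $\sigma\le2L$,

$$E\le n3^{n-1}\min\left\{(\sigma/\alpha)^{1/2},(L/\sigma)^{n-1}\right\}.$$

The two powers meet at $\sigma=L\kappa^{-1/(2n-1)}$, where both equal $\kappa^\gamma$. Their minimum decays exponentially in $\tau$ on both sides of this point. Hence $\sup E$ and $\int E\,d\tau$, taken over $\sigma\le2L$, are at most $C_n\kappa^\gamma$. Together with (10), Lemma 3.3 and $\|x-x^*\|\le\sqrt n\,W$, this proves the two displayed bounds in (c). The last assertion follows in the same way from $E\le\sqrt{\sigma/\alpha}$. □

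**REMARK 3.1.** The restriction on $F(x^*)$ in (4) cannot be dropped from (a). Take $X=R^n_+$, $F_i(x)=x_i+M^i$ and $x^0=(1,\dots,1)$, so that $d=\sqrt n$. The modulus and the Lipschitz constant both equal 1. As the weights tend to zero, $x_i(s)$ tends to $\max\{0,(s-M^i)/(1+s)\}$. For large $M$ these coordinates move essentially one at a time, and the length is at least $n-o(1)$.

We now show that the bounds are attained.

**THEOREM 3.2.** *For every sufficiently large $\kappa$ there are $C^\infty$ problems with $F(0)=0$, $x^*=0$ and $L/\alpha\le\kappa$ of each of the following kinds. In* (d) *the threshold for $\kappa$ depends on $n$.*

(a) *$X=R^2$, $F$ is a gradient satisfying* (SM), *and $\ell\ge c\sqrt{\log\kappa}$ whenever $2\le\|x^0\|\le3$.*

(b) *$X=[0,2]\times[-\frac14,\frac14]$ with two constraints, $F$ is a gradient satisfying* (SM), *and $\ell\ge c\log\kappa$ whenever $0<x_1^0\le1$, $|x_2^0|\le c$ and $b_1,b_2\in[1,2]$.*

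(c) *$X=R^2$, $F$ satisfies* (DD), *and $\ell\ge c\log\kappa$ whenever $1\le x_1^0-x_2^0\le2$ and $|x_1^0+x_2^0|\le1$.*

(d) *For any given $n\ge2$ and $25\le W\le\infty$, $X=[0,W]^n$ with its usual linear constraints ($X=R^n_+$ if $W=\infty$), $F$ satisfies* (P), *and*

$$\sup_s\|x(s)\|\ge c_n\min\{W,\kappa^\gamma\},\qquad \ell\ge c_n\kappa^\gamma\min\{W,\kappa^\gamma\}$$

*whenever $x^0\in[8,10]^n$ and $\sum_kb_k\le1$.*

*Proof.* For large $N$, let $\chi:R\to[0,1]$ be a smooth function supported in $[-N,0]$ and equal to 1 on $[-N+1,-1]$, with its first two derivatives bounded independently of $N$. Put $\psi(t)=\chi(t)\sin t$, and interpret $\psi(\log u)$ as 0 for $u\le0$. In (a)–(c), $\varepsilon\le1/4$ is a small positive absolute constant.

**(a)** Let $k$ be a large even integer, $N=k^2$ and $\alpha=e^{-N}$. Choose a smooth $\varphi$ on $[0,\infty)$ with $\varphi(r)=r^N/N$ for $r\le1$ and $0\le\varphi''\le2N$ everywhere. In polar coordinates $(r,\theta)$, put $t=N\log r$ and

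$$f=\frac\alpha2r^2+\varphi(r)+\varepsilon P,\qquad P=\frac{r^N}{N}\chi(t)\sin(t+k\theta),\qquad F=\nabla f.$$

On the support of $P$, the Hessian of $\varphi(r)$ in the orthonormal polar frame is $r^{N-2}\mathrm{diag}(N-1,1)$. The entries of the Hessian of $P$ are

$$P_{rr}=O(Nr^{N-2}),\qquad\partial_r(P_\theta/r)=O(kr^{N-2}),\qquad P_r/r+P_{\theta\theta}/r^2=O(r^{N-2}).$$

Since $k^2=N$, a small $\varepsilon$ ensures $-\nabla^2\varphi\preceq\varepsilon\nabla^2P\preceq\nabla^2\varphi$. Thus (SM) holds, and we can take $L=5N$.

On the annulus $-N+1\le t\le-1$ we have, for small $\varepsilon$,

$$e^t/2\le rf_r\le3e^t,\qquad f_\theta=(\varepsilon/k)e^t\cos(t+k\theta).$$

The path contains an arc that crosses this annulus. Let $x^0$ have polar coordinates $(\rho,\theta_0)$, and put $\vartheta=\theta-\theta_0$. Equation (5) reads

$$f_r=s(\rho\cos\vartheta-r),\qquad f_\theta/r=-s\rho\sin\vartheta .$$

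On the arc, therefore, $\cos\vartheta>r/\rho$. We may take $|\vartheta|<\pi/2$, and

$$\sin\vartheta=-\frac{f_\theta}{rf_r}\left(\cos\vartheta-\frac r\rho\right).$$

It follows that $|\sin\vartheta|\le2\varepsilon/k$. Hence $|k\vartheta|\le1$ and $\cos\vartheta-r/\rho\ge1/4$. The phase $t+k\theta$ thus sweeps an interval of length at least $N-4$. Whenever it equals $j\pi$ with $j$ an integer,

$$(-1)^{j+1}r\sin\vartheta\ge\frac{\varepsilon}{12ek}.$$

As $r\sin\vartheta$ is a Cartesian coordinate, $\ell\ge cN/k=ck$. Choose the largest even $k$ with $5k^2e^{k^2}\le\kappa$.

**(b)** Take $g_1=x_1(x_1-2)$, $g_2=x_2^2-1/16$, $\alpha=e^{-2N}$ and $F=\nabla f$, where

$$f=\frac\alpha2\|x\|^2+x_1^2(1+x_2^2)+\varepsilon x_1^2x_2\,\psi(\log x_1).$$

For a direction $v$, put $w=x_1v_2$. On $X$, the Hessian form of the second term is

$$2(1+x_2^2)v_1^2+8x_2v_1w+2w^2\ge v_1^2+w^2 .$$

The Hessian form of the third term has absolute value at most $C\varepsilon(v_1^2+w^2)$. So for small $\varepsilon$, (SM) holds, $L\le C$, and $x_1^2\le x_1F_1\le4x_1^2$.

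The first equation of (5) is

$$x_1F_1=\mu b_1\frac{2-2x_1}{2-x_1}+sx_1(x_1^0-x_1).$$

The right side is at most $4s$. For $s\le1/256$ this gives $x_1\le1/8$, and then the right side is at least $4s/5$. Hence $s/5\le x_1^2\le4s$ in this range. In particular, $x_1$ runs through all of $(0,e^{-4}]$ as $s$ decreases from $1/256$ to 0.

The second equation is

$$x_2\left(\alpha+2x_1^2+s+\frac{2\mu b_2}{1/16-x_2^2}\right)=sx_2^0-\varepsilon x_1^2\psi(\log x_1).$$

Let $|x_2^0|\le\varepsilon/10$. Consider a point of this part of the path with $\log x_1\in[-N+1,-4]$ and $\sin(\log x_1)=\pm1$. The right side has sign $\mp$ and absolute value at least $\varepsilon x_1^2/2$. The bracket is positive, and it is at most $Cx_1^2$ if $|x_2|\le1/8$. Thus $x_2$ has sign $\mp$ and $|x_2|\ge c$. There are at least $cN$ such alternations, so $\ell\ge cN$. Choose $N$ with $Ce^{2N}=\kappa$.

**(c)** Put $u=x_1-x_2$, $\alpha=e^{-N}$ and

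$$F_1=\alpha x_1+u+\varepsilon u\psi(\log u),\qquad F_2=\alpha x_2-u+\varepsilon u\psi(\log u).$$

For small $\varepsilon$, both functions $u\pm\varepsilon u\psi(\log u)$ are nondecreasing and 2-Lipschitz. If $|v_1|\ge|v_2|$, then $v_1(v_1-v_2)\ge0$, and symmetrically for the other index. This proves (DD), and we can take $L=5$.

Subtracting and adding the two equations of (5) gives

$$u=\frac{s(x_1^0-x_2^0)}{\alpha+s+2},\qquad x_1+x_2=\frac{s(x_1^0+x_2^0)}{\alpha+s}-\frac{2\varepsilon u}{\alpha+s}\psi(\log u).$$

Here $u$ increases with $s$. While $\log u\in[-N+1,-2]$, we have $\alpha\le s\le1$, so $2\varepsilon u/(\alpha+s)\ge\varepsilon/4$. The last term therefore has total variation at least $cN$, and the term before it has total variation at most 1. Hence $\ell\ge cN$ for large $N$. Choose $N$ with $5e^N=\kappa$.

**(d)** The construction uses one chain of coordinates in both directions. Couplings from $x_j$ to $x_{j+1}$ first drive $x_n$ far from the solution. Once they saturate, couplings from $x_{j+1}$ to $x_j$ convert the motion of $x_n$ into oscillations of $x_1$.

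Let $K\ge20000$ and $A_j=\min\{K^{j-1},W/25\}$, so that $A_1=1$ and $A_j\le A_{j+1}\le KA_j$. Fix a smooth function $p$ with $p=0$ on $(-\infty,0]$, $p=1$ on $[1,\infty)$ and $0\le p'\le2$. Define on $R^n$

$$F_j(x)=x_j-20A_j\,p\!\left(\frac{x_{j-1}}{A_{j-1}}\right)-\frac14\,p\!\left(\frac{x_j}{A_j}-1\right)\sin(Kx_{j+1}),$$

omitting the second term for $j=1$ and the third for $j=n$. Clearly $F(0)=0$.

*The condition number.* The matrix $M=F'(x)$ is tridiagonal, with

$$\tfrac12\le M_{jj}\le\tfrac32,\qquad|M_{j+1,j}|\le40K,\qquad|M_{j,j+1}|\le K/4 .$$

So we can take $L=42K$. Moreover, $M_{j+1,j}=0$ if $x_j\ge A_j$, and $M_{j,j+1}=0$ if $x_j\le A_j$. The directed graph of the off-diagonal entries therefore has no cycle. After a simultaneous permutation of rows and columns, depending on $x$, the matrix is lower triangular.

In this ordering, put $\delta=1/(164K)$. Given $v$, choose $i$ maximizing $\delta^i|v_i|$. Then $|v_l|\le\delta|v_i|$ for $l<i$, and $|v_l|\le\delta^{1-n}|v_i|$ for all $l$. Consequently

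$$v_i(Mv)_i\ge\left(\tfrac12-41K\delta\right)v_i^2\ge\frac{\delta^{2n-2}}{4n}\|v\|^2 .$$

By Lemma 2.4, (P) holds with $\alpha=\delta^{2n-2}/(4n)$. Thus $L/\alpha=C_nK^{2n-1}$. Choose $K$ so that this equals $\kappa$. Then $K^{n-1}=c_n\kappa^\gamma$.

*The path for $1\le s\le2$.* Write $B(x)=\sum_jB_j(x_j)$. On $[2A_j,24A_j]$ the distance to the ends of $[0,W]$ is at least 1, so $|B_j'|\le1$ and $0\le B_j''\le1$ there. Put $a_1=0$ and $a_j=20A_j$ for $j\ge2$. On $[2A_j,24A_j]\times[1,2]$ define

$$G_j(t,s)=(1+s)t+\mu B_j'(t)-sx_j^0-a_j .$$

Direct estimates, using $d\mu/ds\le1/4$, give

$$G_j(2A_j,s)\le-1,\quad G_j(24A_j,s)\ge1,\quad2\le\partial_tG_j\le4,\quad|\partial_sG_j|\le25A_j.\tag{11}$$

We can therefore solve

$$G_n(x_n,s)=0,\qquad G_j(x_j,s)=\tfrac14\sin(Kx_{j+1})\quad(j=n-1,\dots,1)\tag{12}$$

successively, with $x_j\in(2A_j,24A_j)$. At such a point all the factors $p$ in $F$ equal 1, so (12) is exactly (5). By uniqueness, it describes the path. In particular $x_n\ge2A_n$, which proves the first assertion of (d).

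The first equation of (12) gives $(1+s)(x_n-x_n^0)=20A_n-x_n^0-\mu B_n'\ge9A_n$. Hence $\partial_sG_n\ge3A_n-1/4\ge2A_n$ along the path, and $dx_n/ds\le-A_n/2$.

*Counting oscillations.* Call a subinterval of $[1,2]$ a *swing* of $x_j$ if the values of $x_j$ at its endpoints differ by at least $1/16$. Let $N_j$ be the largest number of swings of $x_j$ with disjoint interiors. The bound on $dx_n/ds$ gives $N_n\ge\lfloor8A_n\rfloor\ge A_n$.

Each swing of $x_{j+1}$ contains at least $K/(16\pi)-2\ge K/100$ nonoverlapping intervals across which $\sin(Kx_{j+1})$ changes by 2. Across such an interval, (11) and (12) give

$$\tfrac12\le4|\Delta x_j|+25A_j|\Delta s| .$$

So the interval is a swing of $x_j$ unless its length exceeds $1/(100A_j)$. There are at most $100A_j$ such exceptions in $[1,2]$ altogether. Therefore

$$N_j\ge\frac K{100}N_{j+1}-100A_n\ge\frac K{200}N_{j+1},$$

where the last step uses $K\ge20000$ and, inductively, $N_{j+1}\ge A_n$. Finally,

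$$\ell\ge\frac{N_1}{16}\ge\frac1{16}\left(\frac K{200}\right)^{n-1}A_n\ge c_n\kappa^\gamma\min\{W,\kappa^\gamma\}.\qquad\square$$

**COROLLARY 3.1.** *Let $\kappa$ be sufficiently large, and take the supremum of $\ell$ over the problems and initial points that satisfy* (3), (4) *and $L/\alpha\le\kappa$ in one of the three classes.*

(a) *Under* (SM), *for given $d,\nu>0$, the supremum is within absolute constant factors of $d\sqrt{\log\kappa}+\sqrt\nu\log\kappa$.*

(b) *Under* (DD), *for given $R>0$, it is within absolute constant factors of $R\log\kappa$.*

(c) *Under* (P), *for given $n\ge2$, $R>0$ and side bound $W\in[R,\infty]$, it is within constant factors of $\kappa^\gamma\min\{W,R\kappa^\gamma\}$. These factors and the threshold for $\kappa$ depend only on $n$.*

*Proof.* The upper bounds are Theorem 3.1. Replacing $F(x)$, $g(x)$, $x^0$, $b_k$ by $\lambda F(x/\lambda)$, $g(x/\lambda)$, $\lambda x^0$, $\lambda^2b_k$ preserves $\alpha$ and $L$, and multiplies $d,\sqrt\nu,W,\ell$ by $\lambda$.

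For (a), scale the first example by $d/3$ and give it a sufficiently small weight. Scale the second by $\sqrt{\nu/2}$, taking $b_1=b_2=1$ and $x^0$ sufficiently close to 0. The larger of the two lengths has the required order. For (b), scale the third example by $R/3$, taking its weight at most 1. For (c), scale the fourth by $\lambda=R/(25\sqrt n)$, starting from side length $W/\lambda\ge25$. □

**REMARK 3.2.** In Theorem 3.2(b) and (d), the length comes from oscillations whose size does not shrink with $\kappa$. For instance, any subdivision of the path in (d) into arcs of diameter less than $1/16$ has a division point inside every swing of $x_1$. On the orthant, a tracing scheme with such steps needs at least $c_n\kappa^{(2n-2)/(2n-1)}$ of them. This is not a lower bound for algorithms that may skip parts of the curve.

The two remaining classes of [1] admit no estimate in terms of these quantities, even for positive multiples of the identity mapping.

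**THEOREM 3.3.** *Let $X=\{x\in R^2:x_1\ge0\}$, $g(x)=-x_1$, $x^0=(1,1)$ and $y^0=1$. There is a constant $L$ with the following property. For every $M$ there is a $C^\infty$ function $h:R^2\to[\frac12,\frac32]$ such that $F(x)=h(x)x$ is $L$-Lipschitz and the path of* (2) *is a regular curve leading to $x^*=0$ with $\ell>M$. The inequality $\ell>M$ persists in a neighbourhood of $(x^0,y^0)$, which may depend on $M$.*

Every such $F$ satisfies $x^TF(x)\ge\frac12\|x\|^2$, so it is coercive. It is weakly proper at 0 in the sense of [1], because $F(0)=0$. It is also strongly pseudo-monotone with modulus $\frac12$. Indeed, $F(z)^T(x-z)\ge0$ implies $x^T(x-z)\ge\|x-z\|^2$, and hence $F(x)^T(x-z)\ge\frac12\|x-z\|^2$.

*Proof.* Equation (5) is

$$(h+s)x_1-s-\mu/x_1=0,\qquad(h+s)x_2-s=0.$$

Put $\lambda(x)=x_1^2/x_2-x_1$ and $\Omega=\{x:x_1>0,\ 0<x_2<1,\ 0<\lambda(x)<1\}$. Eliminating $h+s$ shows that the system is equivalent to

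$$x\in\Omega,\qquad\mu=1-\lambda(x),\qquad h(x)=\eta(x):=\frac{(1-\lambda(x))(1-x_2)}{\lambda(x)\,x_2}.$$

The elimination preserves the rank of the Jacobian at solutions. Thus a solution is regular exactly when $\nabla(h-\eta)\ne0$. For fixed $x_2$, the function $\eta$ decreases from $\infty$ to 0 across $\Omega$, with nonzero $x_1$-derivative. Hence $(\eta,x_2)$ are smooth coordinates mapping $\Omega$ onto $(0,\infty)\times(0,1)$.

In these coordinates, fix a smooth $\zeta$ with values in $[0,1]$, compactly supported in $(\frac12,\frac32)\times(0,1)$ and equal to 1 on $Q=[\frac34,\frac54]\times[\frac14,\frac34]$. Fix also a smooth $\beta$ with values in $[0,\frac18]$, supported in $(\frac14,\frac34)$ and equal to $\frac18$ on $[\frac38,\frac58]$. For $k\ge1$, put $w(x_2)=\beta(x_2)\sin(kx_2)$ and

$$h=1-\zeta+\zeta\left(\Big(1-\frac1k\Big)\eta+\frac{1+w}{k}\right)\ \text{ on }\Omega,\qquad h=1\ \text{ elsewhere}.$$

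Then $\frac12\le h\le\frac32$, and $h=1$ outside a fixed compact set. The gradient of $h$ is bounded independently of $k$, so the Lipschitz constant of $F$ is too.

We have

$$h-\eta=-\left(1-\zeta+\zeta/k\right)(\eta-1)+\zeta w/k .$$

At a zero of this function, $|\eta-1|\le|w|$. So either $w=0$ and $\eta=1$, or the point is interior to $Q$ and $\eta=1+w$. The zero set is therefore exactly the graph $\eta=1+w(x_2)$, $0<x_2<1$, and $\partial_\eta(h-\eta)<0$ along it. Near its ends this curve coincides with the path for $F(x)=x$, so it joins $x^0$ to 0.

Along the curve, $\eta$ has total variation at least $ck$ within $Q$ when $k$ is large. Since $\nabla\eta$ is bounded there, $\ell\ge ck$, which exceeds $M$ for large $k$. The curve is regular at $\mu=1$ as well. By the implicit function theorem, a compact initial arc of length greater than $M$ persists under small changes of $(x^0,y^0)$. □
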